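# The Exact Limit of the SVM Classification Error Coefficient under Approximate Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half the average dual variable of a support vector machine (SVM) is called its classification error coefficient. When the kernel matrix is exact, it is known to converge in probability to the Bayes error if the regularization parameter satisfies $\lambda_m\to0$ and $m\lambda_m\to\infty$. We determine its almost sure limit when the matrix is randomly sparsified or quantized and then made positive semidefinite by a diagonal shift. The result holds for every data distribution and every universal kernel, and it gives a necessary and sufficient condition for consistency. In distribution-free form, the standard deviation of the entrywise error must be $o(\sqrt m\lambda_m)$ and the shift must be at most $(1+o(1))m\lambda_m$. The known theorem is recovered, in a stronger form, when both are zero.

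**Keywords:** Support vector machines, Bayes error, approximate kernel matrices, random matrices, consistency.

## 1 Introduction

Training an SVM on $m$ examples involves a kernel matrix with $m^2$ entries. When these are too expensive to compute, store or transmit, one can keep a random subset of them or round each to a few bits [2]. The resulting matrix is usually indefinite, so its diagonal is raised before it is passed to the solver.

Consider a coordinator that receives such a matrix and wants to know how hard its classification problem is. Nguyen, Huang and Joseph [1] proposed the *classification error coefficient* $C=\frac1{2m}\sum_i\alpha_i$, where $\alpha$ solves the SVM dual. Their Theorem 1 states that $C$ tends to the Bayes error in probability if the kernel is universal, $\lambda_m\to0$ and $m\lambda_m\to\infty$. The theorem needs exact kernel evaluations. In their footnote 3, they leave open what happens when the matrix itself is sparsified or quantized.

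A related result of Steinwart [4], also for exact matrices, identifies twice the Bayes error as the limiting fraction of support vectors of a Gaussian SVM. For approximate matrices there are perturbation and sensitivity bounds [5,6,7]. These are informative for small perturbations and do not locate the point where consistency fails. Exact asymptotics are available for sparsified spectral clustering of Gaussian mixtures [8]. The closest probabilistic results are [9,10], which use approximate message passing to describe solutions of random linear complementarity problems by truncated Gaussians. Those problems have no labels and no kernel term.

This paper extends the theorem of [1] to all levels of independent entrywise error. There are two contributions. (i) We find the almost sure limit of the coefficient as a function of the rescaled error and the rescaled shift. The theorem of [1] is the case in which both vanish. (ii) We characterize when this limit is the Bayes error, which settles the consistency part of the open question for these schemes. For example, suppose that entries are kept with probability $p_m\in[(\log m)/m,\,1/2]$ and the smallest admissible shift is used. Then the condition is $mp_m\lambda_m^2\to\infty$.

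Section 2 describes the SVM and the approximation schemes. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 SVM and Randomized Kernel Matrix Approximation

### 2.1 SVM Background

Let $(x_i,y_i)_{i\ge1}$ be i.i.d. from a Borel law $P$ on $\mathcal X\times\{\pm1\}$. As in the definition of universal kernels [3], $\mathcal X$ is a compact metric space. Write $\mu$ for the law of $X$, and put

$$\eta(x)=P(Y=1\mid X=x),\qquad \pi=\min(\eta,1-\eta),\qquad \pi_{\max}=\operatorname{ess\,sup}\pi .$$

The Bayes error is $R^*=\mathrm E\pi(X)$.

The letter $K$ denotes both a kernel, with reproducing kernel Hilbert space $\mathcal H$, and its matrix on $x_1,\dots,x_m$. For $\alpha\in[0,1]^m$ we always write $\beta_i=y_i\alpha_i$. Given a positive semidefinite approximation $\tilde K$, the SVM dual is

$$\max_{\alpha\in[0,1]^m}\ \frac1m\sum_i\alpha_i-\frac{\beta^T\tilde K\beta}{2m^2\lambda_m}. \tag{1}$$

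For any solution $\tilde\alpha$, let $\tilde C=\frac1{2m}\sum_i\tilde\alpha_i$. We write $C$ when $\tilde K=K$. The Euclidean norm is $|\cdot|$, and $[u]_0^1=\min(1,\max(0,u))$.

### 2.2 Approximate Kernel Matrices

Each scheme below adds to the off-diagonal entries an error $\sigma_m\Xi_{ij}$, where $\Xi_{ij}$ is centered with variance $S(x_i,x_j)$.

**Sparsification** [2]. Keep an entry with probability $p_m\le1/2$ and divide it by $p_m$; otherwise set it to zero. Then $\sigma_m^2=(1-p_m)/p_m$, $S(x,x')=K(x,x')^2$ and $|\Xi_{ij}|=O(p_m^{-1/2})$.

**One-bit quantization** [2]. If $|K(x,x')|\le1$, replace an entry by a random sign with the same mean. Then $\sigma_m=1$ and $S(x,x')=1-K(x,x')^2$.

**Additive noise.** Take the $\Xi_{ij}$ bounded and i.i.d., with $S\equiv1$. Subtractively dithered quantization is an example.

## 3 Classification Error Coefficient under Kernel Approximation

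We make three assumptions.

**A0.** $\tilde K=K+\sigma_m\Xi+s_mI$, where $\Xi$ is symmetric with zero diagonal. Given the data sequence, its entries above the diagonal are independent and centered. Their variances are $S(x_i,x_j)$ for a fixed continuous symmetric $S\ge0$, and their third absolute moments are uniformly $o(\sqrt m)$. The numbers $\sigma_m,s_m\ge0$ may be random. Almost surely, $\tilde K\succeq0$ for all large $m$.

**A1.** $K$ is continuous and universal, that is, $\mathcal H$ is uniformly dense in the continuous functions on $\mathcal X$.

**A2.** $\lambda_m\to0$ and $\mathrm Ed_m=o(m)$, where $d_m=\operatorname{tr}K(K+m\lambda_mI)^{-1}$ is the empirical effective dimension (cf. [11]).

The moment conditions in A0 hold for all three schemes, provided $mp_m\to\infty$ in the first.

Assumption A2 is weaker than the condition of [1]: for every $P$, it suffices that $\lambda_m\to0$ and $\inf_m m\lambda_m>0$. To see this, project the features onto the span of a finite $\delta$-net of $\{K(x,\cdot):x\in\mathcal X\}$. This splits $K$ into a matrix of rank at most $N_\delta$ and a positive semidefinite matrix of trace at most $\delta^2m$. Weyl's inequality then gives $d_m\le N_\delta+\delta^2/\lambda_m$.

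The relevant scales for the error and the shift are

$$\tau_m=\frac{\sigma_m}{\sqrt m\,\lambda_m},\qquad c_m=\frac{s_m}{m\lambda_m}.$$

With $W=\Xi/\sqrt m$, we have $\tilde K/(m\lambda_m)=K/(m\lambda_m)+\tau_mW+c_mI$.

Let $\bar S=\max S$ and $(S\varphi)(x)=\int S(x,x')\varphi(x')\,\mu(dx')$. Define

$$\psi_0=1,\qquad \psi_{k+1}=\sum_{i+j=k}\psi_i\,S\psi_j,\qquad \ell=\lim_{k\to\infty}\Big(\int\psi_k\,d\mu\Big)^{1/(2k)}. \tag{2}$$

The number $\ell$ is the edge of the limiting spectrum of $W$ (see the proof of Lemma 1). It equals $2$ when $S\equiv1$.

### 3.1 The Limit of the Coefficient

The limit is governed by three effects. The kernel term forces the two labels to carry equal dual mass at each $x$. The shift penalizes $|\alpha|^2$. The random error acts on each coordinate as a Gaussian field whose variance depends on the solution.

**Definition 1.** *Let $(X,Y)\sim P$, $Z\sim N(0,1)$ and a uniform variable $U$ be independent. Let $\mathcal A_0$ be the set of $[0,1]$-valued functions of $(X,Y,Z,U)$, and let $\mathcal A_1=\{a\in\mathcal A_0:\mathrm E[aY\mid X]=0\}$. For $\tau\ge0$, $c\ge\tau\ell$ and $t\in\mathbb R$, put*

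$$r_a(x)=\tau\sqrt{\mathrm E[S(x,X)a^2]},\qquad J_t(a)=t\,\mathrm Ea-\frac c2\,\mathrm Ea^2+\mathrm E[r_a(X)Za].$$

*The **limiting coefficient** is $C_\infty(\tau,c)=\frac12\mathrm Ea$, where $a$ maximizes $J_1$ over $\mathcal A_1$.*

The next result shows that this is well defined. For $b\in\{0,1\}$, write $D^b_\infty(t,\tau,c)=\sup_{\mathcal A_b}J_t$.

**Proposition 1.** *(a) If $c=0$, then $D^1_\infty=2tR^*$ for $t>0$, and $C_\infty=R^*$.*

*(b) If $c>0$, then $J_t$ has a unique maximizer $a$ on $\mathcal A_b$. It does not depend on $U$, it is zero when $t=0$, and $\partial_tD^b_\infty=\mathrm Ea$.*

*(c) If $c>0$ and $b=t=1$, there are functions $f$ and $0<\kappa\le c$ such that $a=0$ on $\{\pi=0\}$, while on $\{\pi>0\}$*

$$a=\Big[\frac{1-Yf(X)+r_a(X)Z}{\kappa(X)}\Big]_0^1 .$$

*One can take $f=0$ where $\eta=1/2$. Moreover,*

$$C_\infty(\tau,c)=\mathrm E\left(\pi(X)\Big[\frac{1+|f(X)|+r_a(X)Z}{\kappa(X)}\Big]_0^1\right). \tag{3}$$

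**Theorem 1.** *Under A0–A2, with probability one the following hold along every subsequence and for every choice of dual solutions.*

*(i) If $(\tau_m,c_m)\to(\tau,c)\in[0,\infty)^2$, then $c\ge\tau\ell$ and*

$$\tilde C\to C_\infty(\tau,c).$$

*(ii) If $c_m\to\infty$, then $\tilde C\to0$. When $\ell>0$, this case occurs whenever $\tau_m\to\infty$.*

Taking $\sigma_m=s_m=0$ gives $C\to R^*$ almost surely under A1 and A2. This contains Theorem 1 of [1].

### 3.2 Effects of Kernel Approximation on Consistency

Call $P$ *nondegenerate* if $\mathrm E[S(X,X')\pi(X)\pi(X')]>0$, where $X'$ is an independent copy of $X$. For additive noise, and for a sparsified Gaussian kernel, this just means $R^*>0$.

**Proposition 2.** *Let $\tau\ge0$, $c\ge\tau\ell$ and $c>0$.*

*(a) $C_\infty(0,c)=\mathrm E\min\{\pi(X),\ 2\pi(X)(1-\pi(X))/c\}$.*

*(b) $C_\infty(\tau,c)\le R^*$. The inequality is strict if $\tau>0$ and $P$ is nondegenerate.*

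*(c) If $c<1$ and $\tau^2\bar S>0$, then*

$$R^*-C_\infty(\tau,c)\le R^*\exp\Big(-\frac{(1-c)^2}{2\tau^2\bar S}\Big). \tag{4}$$

**Theorem 2.** *Assume A0–A2 and let $P$ be nondegenerate. With probability one,*

$$\tilde C\to R^*\quad\Longleftrightarrow\quad \frac{\sigma_m}{\sqrt m\,\lambda_m}\to0\ \text{ and }\ \limsup_{m\to\infty}\frac{s_m}{m\lambda_m}\le2(1-\pi_{\max}).$$

*The implication from right to left does not need nondegeneracy.*

Since $\pi_{\max}\le1/2$, the distribution-free condition is $\tau_m\to0$ and $\limsup c_m\le1$. The example $\eta\equiv1/2$ shows that the constant $1$ cannot be raised.

**Remark.** In [1], $\tilde C-C$ serves as a proxy for the accuracy lost through data reduction. Under A0–A2, this difference has no positive limit point. Thus a large entrywise error makes the classification problem look easier than it is.

### 3.3 Technical Issues

The first lemma collects the spectral facts that we need.

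**Lemma 1.** *Assume A0–A2.*

*(a) Almost surely there are numbers $\epsilon_m\to0$ and subspaces $\mathcal U_m\subset\mathbb R^m$ of dimension $o(m)$, depending only on the $x_i$, such that $z^TKz\le\epsilon_mm\lambda_m|z|^2$ for all $z\perp\mathcal U_m$.*

*(b) Almost surely, for each $\ell'<\ell$ we have $c_m\ge\ell'\tau_m-\epsilon_m$ for all large $m$.*

*(c) If $c>0$ and $c\ge\tau\ell$, there is a function $g$ with $1/c\le g<\infty$ and $1/g+\tau^2Sg=c$, $\mu$-almost everywhere.*

The main step replaces a Gaussian quadratic form by a linear one.

**Lemma 2.** *Fix $L\ge1$ and $\epsilon>0$. Let $G$ be a symmetric $m\times m$ matrix with zero diagonal and independent entries $G_{ij}\sim N(0,V_{ij})$ for $i<j$, where $V_{ij}\le L/m$. Suppose that $c\le L$ and $g\in(0,L]^m$ satisfy $1/g_i+(Vg)_i\le c-\epsilon$ for all $i$. Then for every continuous concave $h$ on $[0,1]^m$,*

$$\mathrm E\max_{\alpha\in[0,1]^m}\Big\{h(\alpha)-\frac c2|\alpha|^2-\frac12\alpha^TG\alpha\Big\}=B+O(\sqrt m),$$

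$$B=\sup_a\Big\{\mathrm Eh(a)-\frac c2\mathrm E|a|^2+\sum_i\Big(\sum_jV_{ij}\mathrm Ea_j^2\Big)^{1/2}\mathrm E[Z_ia_i]\Big\}. \tag{5}$$

*The supremum is over random vectors $a\in[0,1]^m$ coupled with $Z\sim N(0,I_m)$. The implied constant depends only on $L$ and $\epsilon$.*

The lemma plays the role of the convex Gaussian min-max theorem [13], for a symmetric matrix with unequal variances. The linear term in (5) is modeled on a comparison process of van Handel [14]. The proof uses Guerra's interpolation [15] with parameters that vary along the path, an idea from [16]. Here they are selected by a max-min problem. The use of log-concavity to control fluctuations follows [17].

We apply Lemma 2 to

$$D_m^b(t,\tau,c)=\frac1m\max_{\alpha\in[0,1]^m}\Big\{t\sum_i\alpha_i-\frac{b\,\beta^TK\beta}{2m\lambda_m}-\frac\tau2\beta^TW\beta-\frac c2|\alpha|^2\Big\}.$$

The value of (1) is $D^1_m(1,\tau_m,c_m)$.

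**Lemma 3.** *Under A0–A2, almost surely $D_m^b\to D_\infty^b$ uniformly on compact subsets of $\{(t,\tau,c):\tau\ge0,\ c\ge\tau\ell\}$, for $b=0,1$.*

### 3.4 Practical Issues

A natural choice is the smallest $s_m\ge0$ for which $\tilde K\succeq0$. With this choice only one condition remains.

**Corollary 1.** *Assume A0–A2, with $\sigma_m$ deterministic and $|\Xi_{ij}|=O(\sqrt{m/\log m})$ uniformly. If $\sigma_m=o(\sqrt m\lambda_m)$, the smallest admissible shift gives $\tilde C\to R^*$ almost surely. Otherwise, if $P$ is nondegenerate, no admissible shift gives $\tilde C\to R^*$, even in probability.*

| Scheme | Necessary and sufficient condition |
|---|---|
| Sparsification, $(\log m)/m\le p_m\le1/2$ | $mp_m\lambda_m^2\to\infty$ |
| One-bit quantization | $m\lambda_m^2\to\infty$ |
| Additive noise | $m\lambda_m^2/\sigma_m^2\to\infty$ |

A practitioner may also accept an asymptotic relative bias $\delta$. If $\limsup c_m\le1/2$, then by (4) it suffices to keep $\sigma_m$ below

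$$\sigma^*=\lambda_m\sqrt{\frac m{8\bar S\log(1/\delta)}}.$$

## 4 Evaluation

We evaluate the limit analytically in three examples.

**A shift alone.** A diagonal shift amounts to smoothing the hinge loss [22]. By Proposition 2(a), the limit stays exactly at $R^*$ for $0\le c\le1$. For $c\ge2$ it equals $c^{-1}\mathrm E[2\eta(1-\eta)]$. At $c=2$ the coefficient therefore estimates the asymptotic error of the nearest neighbor rule [23].

**Tightness of (4).** Let $\eta\equiv1/2$, $S\equiv1$ and $c=2\tau$. Then $f=0$, and $r_a$ is a constant with $2\tau C_\infty\le r_a\le\tau$. By (3), $R^*-C_\infty\ge\frac12\Pr(Z<-1/r_a)$. Together with (4), this gives

$$\log(R^*-C_\infty)\sim-\frac1{2\tau^2}\qquad(\tau\to0).$$

So the exponent in (4) is sharp in this limit.

**The size of the error is not enough.** Use additive noise, the smallest shift, and any $P$ with $R^*>0$. With $\lambda_m=m^{-3/4}$ and $\sigma_m=m^{-1/4}$, the off-diagonal errors vanish uniformly and $C$ is consistent, but $\tilde C$ is not. With $\lambda_m=m^{-1/4}$ and $\sigma_m=m^{1/5}$, the error variance diverges and $\tilde C$ is consistent.

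## 5 Conclusion

We found the limit of the classification error coefficient under independent entrywise approximation of the kernel matrix, and the exact condition for that limit to be the Bayes error. The results are asymptotic and concern the coefficient. They do not give convergence rates or the test error of the perturbed classifier. Those questions, and repairs of indefiniteness other than a diagonal shift, are left for further work.

## Appendix

**Proof of Lemma 1:** (a) By eigenvalue interlacing, replacing one $x_i$ changes $d_m$ by at most $1$. McDiarmid's inequality and A2 give $d_m/m\to0$ almost surely. Put $\epsilon_m=\sqrt{d_m/m}$, and let $\mathcal U_m$ be spanned by the eigenvectors of $K/(m\lambda_m)$ with eigenvalue above $\epsilon_m$. Each of them contributes at least $\epsilon_m/2$ to $d_m$, so $\dim\mathcal U_m\le2\epsilon_mm$.

(b) We use [12, Theorem 3.2]. It concerns symmetric matrices with independent centered entries that have bounded variances and satisfy Lindeberg's condition. Suppose the homomorphism density of every tree in the variance matrix converges. Then the spectral distribution of the matrix divided by $\sqrt m$ converges almost surely to a symmetric law $\nu$. The $2k$-th moment of $\nu$ is the sum of the limiting densities over rooted plane trees with $k$ edges.

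Condition on the data. Lindeberg's condition follows from A0. The densities converge because $S$ is continuous and the empirical law of the $x_i$ tends weakly to $\mu$. Splitting a tree at the first edge of its root shows that the $2k$-th moment is $\int\psi_k\,d\mu\le(4\bar S)^k$. Hence the limit in (2) exists, and $\pm\ell$ are the endpoints of the support of $\nu$.

For $0<\ell'<\ell$, a positive fraction of the eigenvalues of $W$ eventually lies below $-\ell'$. Their eigenspace contains a unit vector $z\perp\mathcal U_m$. Then $0\le z^T\tilde Kz/(m\lambda_m)\le\epsilon_m-\ell'\tau_m+c_m$. The case $\ell'\le0$ is trivial.

(c) Put $g=\sum_{k\ge0}\tau^{2k}c^{-2k-1}\psi_k\ge1/c$. If $c>\tau\ell$, then $g$ is integrable, and (2) gives $cg=1+\tau^2g\,Sg$.

If $c=\tau\ell>0$, monotone convergence from larger values of $c$ gives $1/g+\tau^2Sg=c$, with $1/\infty=0$. Let $N=\{g=\infty\}$. Since $Sg<\infty$ almost everywhere, $S$ vanishes almost everywhere on $\mathcal X\times N$. By symmetry, $Sg=0$ almost everywhere on $N$. There the equation would read $0=c$, so $\mu(N)=0$. ∎

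**Proof of Proposition 1:** (a) Here $\tau\ell=0$. If $\ell=0$, then $\mathrm ES(X,X')=\int\psi_1\,d\mu=0$. In either case $r_a=0$ and $J_t(a)=t\,\mathrm Ea$. For $a\in\mathcal A_1$ and either label $y$,

$$\mathrm E[a\mid X]=2\,\mathrm E[a\mathbf 1_{Y=y}\mid X]. \tag{6}$$

Thus $\mathrm Ea\le2R^*$, with equality for $a=\pi(X)/P(Y\mid X)$.

(b) Take $g$ from Lemma 1(c). By symmetry of $S$, $\mathrm E[gr_a^2]=\mathrm E[(c-1/g)a^2]$. Therefore $J_t(a)=\hat J_t(a,r_a)$, where

$$\hat J_t(a,\rho)=t\,\mathrm Ea-\frac12\mathrm E\frac{(a-g(X)\rho(X)Z)^2}{g(X)}.$$

We maximize $\hat J_t$ over $a\in\mathcal A_b$ and functions $\rho\ge r_a$ with $\mathrm E[g\rho^2]<\infty$. This set is convex, because $r_a(x)$ is a seminorm in $a$, and $\hat J_t$ is concave on it.

Put $u_a=\mathrm E[Za\mid X]$. For fixed $a$ the best choice is $\rho=\max(r_a,u_a/g)$, with value

$$J_t(a)+\tfrac12\mathrm E\big[(u_a-gr_a)_+^2/g\big]. \tag{7}$$

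This is concave in $a$. It is $L^2$-continuous, since the last integrand is at most $c$. So it is weakly upper semicontinuous, and it attains its maximum on the weakly compact set $\mathcal A_b$.

By strict convexity of the square, two maximizing pairs satisfy $a-a'=g(\rho-\rho')Z$. The left side is bounded, which forces $\rho=\rho'$ and $a=a'$. Replacing $a$ by $\mathrm E[a\mid X,Y,Z]$ preserves feasibility and does not decrease $\hat J_t$. Hence the maximizer $(a,\rho)$ does not depend on $U$.

We claim that

$$0\le u_a\le gr_a. \tag{8}$$

Let $N\subset\mathcal X$ be the set where (8) fails, and let $\bar a=\mathrm E[a\mid X,Y]$. For $0\le\delta\le1$, replace $a$ by $a-\delta(a-\bar a)\mathbf 1_N(X)$. This preserves the mean given $(X,Y)$ and does not increase $r_a$, so it is feasible with the same $\rho$. The derivative of $\hat J_t$ at $\delta=0$ is

$$\mathrm E\Big[\frac{\mathbf 1_N}{g}\Big(\mathrm E[(a-\bar a)^2\mid X]-g\rho u_a\Big)\Big].$$

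On $N$ we have $u_a\ne0$, and either $u_a<0$ or $g\rho=u_a$. In both cases $g\rho u_a\le u_a^2$. By Cauchy–Schwarz, $u_a^2<\mathrm E[(a-\bar a)^2\mid X]$ on $N$; equality is impossible because a bounded variable is not a nonzero multiple of $Z$. So the derivative is positive unless $\mu(N)=0$. This proves (8).

The functional (7) dominates $J_t$ and, by (8), equals it at its unique maximizer. Thus $a$ is also the unique maximizer of $J_t$. Since $\hat J_0\le0$, it is zero when $t=0$.

Write $a_t$ for the maximizer. If $t_n\to t$, every weak limit point of $a_{t_n}$ maximizes (7), so $\mathrm Ea_{t_n}\to\mathrm Ea_t$. Hence $\mathrm Ea_t$ is a continuous selection of subgradients of the convex function $t\mapsto D_\infty^b$, and is its derivative.

(c) Put $\kappa=c-\tau^2S(u_a/r_a)$, with $0/0=0$. By (8), $1/g\le\kappa\le c$.

For $a'\in\mathcal A_1$, the derivative of $r_a(x)$ in the direction $a'-a$ is $\tau^2\mathrm E[S(x,X)a(a'-a)]/r_a(x)$ wherever $r_a(x)>0$. The difference quotients are bounded everywhere, and $u_a=0$ where $r_a=0$. Dominated convergence and Fubini's theorem give the optimality condition

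$$\mathrm E[(1+r_aZ-\kappa a)(a'-a)]\le0 .$$

So, with $r_a$ and $\kappa$ held fixed, $a$ maximizes the strictly concave functional $a'\mapsto\mathrm E[(1+r_aZ)a'-\kappa a'^2/2]$ over $\mathcal A_1$.

We solve this problem conditionally on $X=x$. If $\pi(x)=0$, the constraint forces $a=0$. If $1/2\le\eta(x)<1$, consider $a_f=[(1-Yf+r_aZ)/\kappa]_0^1$. The function $f\mapsto\mathrm E[a_fY\mid X=x]$ is continuous, is nonnegative at $0$, and tends to $\eta(x)-1<0$ as $f\to\infty$. Let $f(x)$ be its least nonnegative zero, which is $0$ if $\eta(x)=1/2$. Then $a_{f(x)}$ is feasible and maximizes the Lagrangian pointwise, so it is optimal. The case $0<\eta(x)<1/2$ is symmetric, with $f(x)\le0$. Applying (6) to the less likely label gives (3). ∎

**Proof of Lemma 2:** All constants depend only on $L$ and $\epsilon$. Both sides differ from $\max h$ by an amount bounded in terms of $L$ and $m$, so we may take $m$ large.

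*Step 1: reduction to Lipschitz $h$.* Replace $h$ by $\max_{\alpha'}\{h(\alpha')-m^2|\alpha-\alpha'|^2\}$. This function is concave, dominates $h$, and is $2m^{5/2}$-Lipschitz. If the other terms of an objective are $\Gamma$-Lipschitz, the replacement raises its maximum by at most $\Gamma^2/(4m^2)$.

On the left side, $\Gamma=(c+\|G\|_F)\sqrt m$ and $\mathrm E\Gamma^2=O(m^2)$. In (5), the other terms are $O(\sqrt m)$-Lipschitz for the norm $(\mathrm E|a|^2)^{1/2}$. So both sides change by $O(1)$.

*Step 2: the interpolation.* Put $T_i(\alpha)=\sum_jV_{ij}\alpha_j^2\in[0,L]$, and take $Z$ independent of $G$. For $\theta\in[0,1]$, $v\in[0,L]^m$ and $\chi\in\prod_i[0,g_i]$, define

$$H(\alpha)=h(\alpha)-\frac c2|\alpha|^2-\frac{\sqrt{1-\theta}}2\alpha^TG\alpha+\sum_i\sqrt{\theta v_i}\,Z_i\alpha_i+\frac\theta2\sum_i\chi_i(T_i(\alpha)-v_i),$$

$$F(\theta,v,\chi)=\frac1m\mathrm E\log\int_{[0,1]^m}e^{mH(\alpha)}d\alpha+\frac{\theta|\chi|^2}{4m}.$$

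The integral is at most $e^{m\max H}$. Restricting it to a cube of side $m^{-3}$ that contains a maximizer gives a lower bound. Thus, uniformly in the parameters,

$$F=\mathrm E\max H+O(\log m). \tag{9}$$

Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the density proportional to $e^{mH}$. Put

$$\bar v_i=\mathrm E\langle T_i\rangle,\qquad \bar\chi_i=m\,\mathrm E\operatorname{Var}(\alpha_i).$$

Gaussian integration by parts gives

$$\partial_{v_i}F=\frac\theta2(\bar\chi_i-\chi_i),\qquad \partial_{\chi_i}F=\frac\theta2\Big(\bar v_i-v_i+\frac{\chi_i}m\Big), \tag{10}$$

$$\partial_\theta F=-\frac m2\sum_{i<j}V_{ij}\mathrm E\operatorname{Var}(\alpha_i\alpha_j)+\frac12\sum_i\big(v_i\bar\chi_i+\chi_i(\bar v_i-v_i)\big)+\frac{|\chi|^2}{4m}. \tag{11}$$

These expressions are continuous up to the boundary, so $F$ is $C^1$ on the closed parameter box.

*Step 3: uniform concavity.* Corollary 2.2 and Lemma 2.4 (Lehner's formula) of [18] give the following. For any fixed symmetric $A$, with probability at least $1-e^{-u^2}$,

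$$\|A+G\|\le\max_\pm\inf_{N\succ0}\lambda_{\max}\big(N^{-1}\pm A+\mathrm E[GNG]\big)+O\Big(\frac{\log^{3/4}m}{m^{1/4}}+\frac u{\sqrt m}\Big).$$

For $w\in(0,\infty)^m$, let $Q=\operatorname{diag}(1/w+Vw)$. Take $A=\|Q\|I-Q$ and $N=\operatorname{diag}(w)$. The first term on the right is then at most $\|Q\|$. Since $G$ and $-G$ have the same law, $Q+G\succeq-\frac\epsilon4I$ with probability at least $1-e^{-\gamma m}$. The constant $\gamma>0$ does not depend on $w$.

Apart from $h$, the quadratic part of $H$ is $-\frac12\alpha^TM\alpha$, where

$$M=cI-\theta\operatorname{diag}(V\chi)+\sqrt{1-\theta}\,G\succeq\epsilon I+\operatorname{diag}\big(1/g+(1-\theta)Vg\big)+\sqrt{1-\theta}\,G .$$

Apply the preceding bound to $\sqrt{1-\theta}\,G$, with $w_i=\sqrt m$ and $w_j=g_j$ for $j\ne i$. Compared with $w=g$, this removes $1/g_i$ from the $i$-th diagonal entry and adds at most $(L+1)/\sqrt m$ to each diagonal entry. So there is an event $\Omega$, of probability at least $1-me^{-\gamma m}$, on which

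$$M\succeq\frac\epsilon2I+\frac{e_ie_i^T}{g_i}\quad\text{for every }i.$$

The density is $e^{-m\alpha^TM\alpha/2}$ times a log-concave function. On $\Omega$, the Brascamp–Lieb inequality [19] therefore gives

$$m\operatorname{Var}\varphi\le\langle\nabla\varphi^TM^{-1}\nabla\varphi\rangle\le\frac2\epsilon\langle|\nabla\varphi|^2\rangle. \tag{12}$$

All quantities estimated by (12) below are polynomially bounded in $m$ off $\Omega$, so the complement contributes negligibly to their expectations. In particular, $m\operatorname{Var}(\alpha_i)\le(\epsilon/2+1/g_i)^{-1}$ on $\Omega$, and $g_i\ge1/L$. Hence

$$0<\bar\chi_i<g_i. \tag{13}$$

*Step 4: factorization of the derivative.* Let $z=\langle\alpha\rangle$, $\xi=\alpha-z$ and $\Sigma=\langle\xi\xi^T\rangle$. On $\Omega$, (12) gives $\|\Sigma\|=O(1/m)$, and then $\operatorname{Var}(\xi_i\xi_j)=O(m^{-2})$. Expanding the product,

$$\operatorname{Var}(\alpha_i\alpha_j)=z_i^2\Sigma_{jj}+z_j^2\Sigma_{ii}+2z_iz_j\Sigma_{ij}+O(m^{-3/2}).$$

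Also $m\sum_{i,j}V_{ij}|\Sigma_{ij}|\le Lm\|\Sigma\|_F=O(\sqrt m)$ and $T_i(z)=\langle T_i\rangle+O(1/m)$. So on $\Omega$,

$$m\sum_{i<j}V_{ij}\operatorname{Var}(\alpha_i\alpha_j)=\sum_im\Sigma_{ii}\langle T_i\rangle+O(\sqrt m).$$

Regard $\langle T_i\rangle$ as a function of the standard Gaussians that generate $G$ and $Z$. Its derivative in a unit direction is $m\operatorname{Cov}(T_i,\dot H)$, where $\dot H$ is the corresponding derivative of $H$. We have $|\nabla T_i|\le2L/\sqrt m$. Since $\|\dot G\|_F\le\sqrt{2L/m}$, we also have $|\nabla\dot H|\le3\sqrt L$. By (12), the derivative is $O(m^{-1/2})$ on $\Omega$.

The Gaussian Poincaré inequality now gives $\mathrm E(\langle T_i\rangle-\bar v_i)^2=O(1/m)$. As $m\Sigma_{ii}=O(1)$ on $\Omega$, it follows that $\mathrm E[m\Sigma_{ii}\langle T_i\rangle]=\bar\chi_i\bar v_i+O(m^{-1/2})$. Thus (11) becomes

$$\partial_\theta F=\frac12\sum_i(v_i-\bar v_i)(\bar\chi_i-\chi_i)+O(\sqrt m). \tag{14}$$

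*Step 5: choice of the parameters.* Let $\Lambda(\theta)=\max_v\min_\chi F$, which is Lipschitz on $[0,1]$. For $\theta>0$, $F$ is strictly convex in $\chi$. By Danskin's theorem, $\min_\chi F$ is $C^1$ in $(\theta,v)$, and its derivatives are those of $F$ at the minimizer.

Take a maximizing $v$ and its minimizing $\chi$, and put $q_i=\bar v_i-v_i+\chi_i/m$. We use (10) and (13) to show that $q_i=0$.

- If $q_i<0$, minimality forces $\chi_i=g_i$. Then $\partial_{v_i}F<0$, so maximality forces $v_i=0$. This gives $q_i>0$, a contradiction.
- If $q_i>0$, minimality forces $\chi_i=0$. Then $\partial_{v_i}F>0$, so maximality forces $v_i=L$. This gives $q_i\le0$, a contradiction.

Hence $|v_i-\bar v_i|\le L/m$ for all $i$. Wherever $\Lambda$ is differentiable, $\Lambda'$ equals $\partial_\theta F$ at this pair, which is $O(\sqrt m)$ by (14). Therefore $\Lambda(0)=\Lambda(1)+O(\sqrt m)$.

*Step 6: the endpoints.* By (9), $\Lambda(0)$ is the left side of the lemma up to $O(\log m)$.

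Let $\theta=1$. Given $a$ in (5), choose $v_i=\mathrm ET_i(a)$. For every $\chi$, $\mathrm EH(a)$ then equals the objective in (5). So (9) gives $\Lambda(1)\ge B-O(\log m)$.

Conversely, take the pair from Step 5 and draw $a$ from the density proportional to $e^{mH}$. A density on the unit cube has nonpositive entropy, so $\Lambda(1)\le\mathrm EH(a)+O(1)$. Since $|v_i-\mathrm ET_i(a)|\le L/m$, we have $\mathrm EH(a)\le B+O(\sqrt m)$. ∎

**Proof of Lemma 3:** Until the last step, fix $b$ and rational $(t,\tau,c)$ with $\tau\ge0$ and $c>\tau\ell$. Expectations involving the sample are conditional on the data, unless stated otherwise. We may assume that the empirical law of the data converges weakly to $P$.

*Step 1: concentration.* Put $\|W\|_*=\max_{z,w\in[-1,1]^m}z^TWw$. The upper triangular part of $W$ has independent rows $W_i$. Symmetrization and contraction, with random signs $\varsigma_i$, give

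$$\mathrm E\max_w\sum_i|W_i\cdot w|\le m\sqrt{\bar S}+2\,\mathrm E\max_w\sum_i\varsigma_iW_i\cdot w\le3m\sqrt{\bar S}.$$

Hence $\mathrm E\|W\|_*=O(m)$.

Both $D_m^b$ and $\|W\|_*/m$ are $O(1/m)$-Lipschitz in each entry of $W$. By the Burkholder–Rosenthal martingale inequality, their third absolute central moments are at most a constant times

$$\Big(m^{-2}\sum\mathrm EW_{ij}^2\Big)^{3/2}+m^{-3}\sum\mathrm E|W_{ij}|^3=O(m^{-3/2}).$$

By Borel–Cantelli, almost surely $D_m^b-\mathrm ED_m^b\to0$ and $\|W\|_*=O(m)$.

*Step 2: Gaussian replacement.* We use Lindeberg's method [20]. Divide $[0,1]^m$ into $n^m$ equal cubes. On each cube, maximize the terms that do not involve $W$, and evaluate $\beta^TW\beta$ at the center. This changes $m\mathrm ED_m^b$ by $O(m/n)$. Next replace the maximum over cubes by $n^{-1}\log\sum\exp(n\,\cdot)$, at a cost of at most $m(\log n)/n$.

The third derivative of the resulting function in each $W_{ij}$ is $O(n^2)$. Replace the entries one at a time by centered Gaussians of the same variance. By Taylor's formula and A0, the expectation changes by $n^2o(m)$. Let $m\to\infty$ and then $n\to\infty$. It follows that $\mathrm ED_m^b$ may be computed, up to $o(1)$, with Gaussian $W$.

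Choose $c'\in(\tau\ell,c)$ and put $\epsilon=(c-c')/3$. Take $g$ from Lemma 1(c) for $c'$, and let $\hat g=\min(g,1/\epsilon)$. Then $1/\hat g+\tau^2S\hat g\le c-2\epsilon$ almost everywhere. By the strong law and uniform continuity of $S$, $m^{-1}\sum_jS(\cdot,x_j)\hat g(x_j)\to S\hat g$ uniformly. So for large $m$, Lemma 2 applies with

$$G_{ij}=\tau y_iy_jW_{ij},\qquad g_i=\hat g(x_i),\qquad h(\alpha)=t\sum_i\alpha_i-\frac{b\,\beta^TK\beta}{2m\lambda_m}.$$

Write $B_m$ for the resulting value of (5). We must show that $B_m/m\to D_\infty^b$.

*Step 3: upper bound.* Take $a$ within $1$ of the supremum in (5), and let $\iota$ be an independent uniform index. Pass to a subsequence that attains $\limsup B_m/m$ and along which $(x_\iota,y_\iota,Z_\iota,a_\iota)$ converges in law. The limit can be realized as $(X,Y,Z,a^\circ)$ with $a^\circ\in\mathcal A_0$.

Suppose $b=1$. We have $B_m\ge0$, and all terms other than the kernel term are $O(m)$. So $\mathrm E\beta^TK\beta=O(m^2\lambda_m)$, where $\beta_i=y_ia_i$. For every $\varphi\in\mathcal H$,

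$$|\mathrm E[a_\iota y_\iota\varphi(x_\iota)]|\le\|\varphi\|_{\mathcal H}\,(\mathrm E\beta^TK\beta)^{1/2}/m\to0 .$$

By A1, $\mathrm E[a^\circ Y\varphi(X)]=0$ for all continuous $\varphi$. Thus $a^\circ\in\mathcal A_1$.

For either $b$, equicontinuity gives $\tau^2m^{-1}\sum_jS(\cdot,x_j)\mathrm Ea_j^2\to r_{a^\circ}^2$ uniformly. The missing diagonal term in (5) changes this sum by $O(1/m)$, and the $Z_\iota$ are uniformly integrable. Dropping the nonpositive kernel term, we obtain $\limsup B_m/m\le J_t(a^\circ)\le D_\infty^b$.

*Step 4: lower bound.* Let $a^*(X,Y,Z)$ be the maximizer in Proposition 1(b), and put $a_i=a^*(x_i,y_i,Z_i)$. By the strong law and uniform continuity of $S$, the terms of (5) other than the kernel term sum to $mD_\infty^b+o(m)$. This settles the case $b=0$.

For $b=1$ we correct $a$ slightly. For $\varphi\in\mathbb R^m$, let $\bar\varphi_i$ be $\varphi_i$ truncated to $[-1,1]$. Linear programming duality gives

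$$\max\Big\{\sum_i\alpha_i:0\le\alpha\le a,\ \beta\perp\mathcal U_m\Big\}=\min_{\varphi\in\mathcal U_m}\sum_ia_i(1-y_i\varphi_i)_+\ge\sum_ia_i-\sup_{\varphi\in\mathcal U_m}\sum_ia_iy_i\bar\varphi_i .$$

We have $\bar\varphi_i=\frac12\int_{-1}^1\operatorname{sign}(\varphi_i-u)\,du$. So the last supremum is at most $\max_\varsigma\sum_ia_iy_i\varsigma_i$, where $\varsigma\in\{\pm1\}^m$ ranges over the sign patterns of $\mathcal U_m+\mathbb R\mathbf 1$. When this space has dimension at most $\delta m$, Sauer's lemma bounds the number of patterns by $(e/\delta)^{\delta m}$.

Given only the covariates, the variables $a_iy_i$ are independent, centered and bounded by $1$. By Hoeffding's inequality, the maximum then exceeds $\gamma m$ with probability at most $(e/\delta)^{\delta m}e^{-\gamma^2m/2}$. For each $\gamma>0$ this is summable if $\delta$ is small. By Lemma 1(a), the maximum is almost surely $o(m)$.

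Let $a'$ be the Euclidean projection of $a$ onto $\{\alpha\in[0,1]^m:\beta\perp\mathcal U_m\}$. Comparison with the solution of the linear program shows that $|a-a'|^2=o(m)$ almost surely. By Fubini's theorem and bounded convergence, $\mathrm E|a-a'|^2=o(m)$ for almost every data sequence.

Replacing $a$ by $a'$ changes the non-kernel terms by $o(m)$, since they are $O(\sqrt m)$-Lipschitz. The kernel term at $a'$ has size at most $\epsilon_mm/2$. Hence $\liminf B_m/m\ge D_\infty^1$.

*Step 5: uniformity.* Almost surely, convergence holds at all the rational points considered, and these are dense in the stated region. Since $\|W\|_*=O(m)$, the functions $D_m^b$ are uniformly Lipschitz in $(t,\tau,c)$. The function $D_\infty^b$ is also Lipschitz. The lemma follows. ∎

**Proof of Theorem 1:** Work on the event where Lemmas 1 and 3 hold.

(i) Lemma 1(b) gives $c\ge\tau\ell$. Since $\tilde\alpha$ is feasible for every $t$,

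$$D_m^1(t,\tau_m,c_m)\ge D_m^1(1,\tau_m,c_m)+2(t-1)\tilde C .$$

By Lemma 3, every limit point of $2\tilde C$ is a subgradient of $D_\infty^1(\cdot,\tau,c)$ at $t=1$. By Proposition 1, the only such subgradient is $2C_\infty(\tau,c)$.

(ii) If $\ell=0$, then $W=0$ almost surely and we may set $\tau_m=0$. Otherwise Lemma 1(b) gives $\limsup\tau_m/c_m\le1/\ell$. So it suffices to treat subsequences along which $\tau_m/c_m\to\tau$ with $\tau\ell\le1$.

The value of (1) is nonnegative and $K\succeq0$. Hence $\tau_m\tilde\beta^TW\tilde\beta+c_m|\tilde\alpha|^2\le2m$. For $t>0$ this gives

$$2t\tilde C-1/c_m\le D_m^0(t,\tau_m/c_m,1).$$

By Lemma 3, $\limsup2\tilde C\le D_\infty^0(t,\tau,1)/t$. By Proposition 1(b), the right side tends to $0$ as $t\downarrow0$. The last assertion of the theorem follows from Lemma 1(b). ∎

**Proof of Proposition 2:** (a) When $\tau=0$, Proposition 1(c) shows that the maximizer depends only on $(X,Y)$. On $\{\pi>0\}$, the constraint says that it takes the values $w/\pi$ and $w/(1-\pi)$ on the less and more likely label, where $w=\frac12\mathrm E[a\mid X]\in[0,\pi]$. The conditional objective is $2w-cw^2/(2\pi(1-\pi))$. It is maximized at $w=\min\{\pi,2\pi(1-\pi)/c\}$.

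(b) The inequality follows from (3). That formula, applied conditionally on $X$, also gives $\mathrm E[a\mid X]>0$ on $\{\pi>0\}$. If $\tau>0$ and $P$ is nondegenerate, it follows that $r_a>0$ on a subset of $\{\pi>0\}$ of positive measure. On that subset the truncated quantity in (3) is below $1$ with positive probability.

(c) Since $\kappa\le c$, the truncated quantity in (3) equals $1$ unless $r_aZ<c-1$. Now use $r_a\le\tau\sqrt{\bar S}$ and the Gaussian tail bound. ∎

**Proof of Theorem 2:** By Propositions 1(a) and 2(a), $C_\infty(0,c)=R^*$ whenever $c\le2(1-\pi_{\max})$. If $R^*>0$, the converse holds too.

Suppose that the conditions on the right hold. Every subsequence has a further subsequence along which $(\tau_m,c_m)\to(0,c)$ for some such $c$. Theorem 1(i) gives $\tilde C\to R^*$.

Conversely, let $\tilde C\to R^*$ with $P$ nondegenerate, so that $R^*>0$ and $\ell>0$. By Theorem 1(ii), both $c_m$ and $\tau_m$ are bounded. By Theorem 1(i), each of their limit points $(\tau,c)$ satisfies $C_\infty(\tau,c)=R^*$. Proposition 2(b) forces $\tau=0$, and then $c\le2(1-\pi_{\max})$. ∎

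**Proof of Corollary 1:** If $|\Xi_{ij}|\le b_m$, then [21, Corollary 3.12 and Remark 3.13] gives

$$\Pr\big(\|\Xi\|\ge C_0\sqrt{m\bar S}+u\big)\le m\,e^{-u^2/(C_0b_m^2)}$$

for a universal constant $C_0$. Taking $u$ to be a large multiple of $\sqrt m$ shows that $\|W\|=O(1)$ almost surely. The smallest admissible shift satisfies $c_m\le\tau_m\|W\|$. So $\tau_m\to0$ implies $c_m\to0$, and Theorem 1(i) applies.

Otherwise, $\tau_m$ is bounded away from zero along a deterministic subsequence. By Theorem 1 and Proposition 2(b), almost surely every limit point of $\tilde C$ along it is below $R^*$. Convergence in probability would give a further subsequence converging almost surely to $R^*$, which is impossible. ∎
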